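# Gamma kernel estimates of the logarithmic density derivative and minimax regret in multiplicative gamma noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a positive signal $\theta_1,\dots,\theta_n$ from the observations $X_i=\eta_i/\theta_i$, where the $\eta_i$ are i.i.d. gamma variables of known shape $\alpha$. The best rule that uses only the current observation is expressed through the logarithmic derivative of the density of the data. We substitute for it the ratio of the gamma kernel estimates, without truncation. The regret against the best rule is bounded for every sample size, every bandwidth and every signal with a finite second moment, whatever its dependence.

For i.i.d. signals with $p$-th moment at most $M^p$, $p>2$, the minimax regret has the exact order $M^2n^{2/p-1}$. The ratio attains it for $p\le4$, and a linear combination of ratios attains it for larger $p$. If $M$ is unknown, an explicit data-based bandwidth keeps this order when $p\le\alpha$. When $p>\alpha$, the best possible order is larger by the factor $(\ln n)^{1-2/p}$.

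## 1. Introduction

In models of volatility, waiting times and signal intensity, the data are positive and the noise is multiplicative. The optimal estimate of the signal then involves the logarithmic derivative $f'/f$ of the unknown density of the observations (Dobrovidov et al., 2012). For this reason Dobrovidov and Markovich (2014) differentiated the gamma kernel estimate of Chen (2000) and studied the integrated squared error of $\hat f'$. Markovich (2014) proposed to put the ratio $\hat f'/\hat f$ into the filtering equation.

The error of $\hat f'$ does not control the error of such a filter, because $\hat f$ can be arbitrarily small. Neither do the minimax results of Ouimet (2026) for $\hat f$ itself. We know of no risk bound for the gamma kernel filter, and we ask whether it is a good filter.

The question belongs to the empirical Bayes and compound theory of Robbins (1956). For continuous exponential families, Lin (1975), Singh (1979) and Li et al. (2005) obtained rates for truncated ratios of kernel estimates, under conditions on the prior. Kernel ratios are also truncated or regularized in the analyses of Brown and Greenshtein (2009) and Wibisono et al. (2024). Polyanskiy and Wu (2021) found the exact order of the regret for Poisson data with light-tailed priors. Under a moment condition alone, the Gaussian and Poisson rates were found up to logarithmic factors by Jiang and Zhang (2009) and Shen and Wu (2022). The latter paper also shows that the Poisson ratio rule of Robbins loses a power of $n$ on such classes.

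In gamma noise the ratio rule behaves much better. Our goal is to show that it needs no truncation, and that, with extrapolation when $p>4$, it attains the minimax order on every moment class with $p>2$. No logarithmic factor is lost. We also find the exact cost of choosing the bandwidth from the data. To our knowledge, both minimax orders are new.

## 2. Main results

Let $X_i=\eta_i/\theta_i$, $i=1,\dots,n$. The $\eta_i$ are i.i.d. $\mathrm{Gamma}(\alpha,1)$ variables with known $\alpha>0$, independent of the positive signal $(\theta_i)$. Let $G$ be the average of the laws of $\theta_1,\dots,\theta_n$, and assume $\int\theta^2dG<\infty$. Thus $G$ is the marginal law of a stationary signal, or the empirical law of a deterministic one. Put
$$
\gamma_\theta(x)=\frac{\theta^\alpha x^{\alpha-1}e^{-\theta x}}{\Gamma(\alpha)},\qquad f=\int\gamma_\theta\,dG,\qquad \|u\|^2=\int_0^\infty u^2f\,dx .
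$$
Among rules $u(X_i)$ with a common function $u$, the average squared error is minimized by
$$
\tau(x)=\frac{\int\theta\,\gamma_\theta(x)\,dG}{f(x)}=\frac{\alpha-1}{x}-\frac{f'(x)}{f(x)}. \tag{1}
$$
Denote the minimum by $r(G)$. The regret of estimates $\hat\theta_i$, which may use the whole sample, is
$$
R_n=\frac1n\sum_{i=1}^n\mathsf E(\hat\theta_i-\theta_i)^2-r(G).
$$
For an i.i.d. signal, $r(G)$ is the Bayes risk and
$$
R_n=\frac1n\sum_{i=1}^n\mathsf E\big(\hat\theta_i-\tau(X_i)\big)^2. \tag{2}
$$
For a dependent signal, $r(G)$ is the risk of the best memoryless filter.

The gamma kernel estimate with bandwidth $b$ is
$$
\hat f_b(x)=\frac1n\sum_{j=1}^nK_{x,b}(X_j),\qquad K_{x,b}(t)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)} .
$$
We use Chen's shape parameter $x/b+1$ on the whole semi-axis. The modified shape used by Dobrovidov and Markovich is quadratic near zero and forces $\hat f'(0)=0$. It is not considered here.

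The first term of (1) is the logarithmic derivative of $x^{\alpha-1}$. We smooth this function with the same kernel. With $\Psi$ the digamma function, the filter is
$$
\hat\tau_b(x)=\frac{\Psi(x/b+\alpha)-\Psi(x/b+1)}{b}-\frac{\hat f_b'(x)}{\hat f_b(x)}
=\frac1b\left(\Psi\Big(\frac xb+\alpha\Big)-\frac{\sum_jK_{x,b}(X_j)\ln(X_j/b)}{\sum_jK_{x,b}(X_j)}\right).
$$
For exponential noise it is just $-\hat f'_b/\hat f_b$. Fix an integer $k\ge1$ and set
$$
\hat\theta_i=\sum_{j=1}^kc_j\,\hat\tau_{jb}(X_i),\qquad c_j=(-1)^{j-1}\binom kj. \tag{3}
$$
The case $k=1$ is the plain ratio. Larger $k$ is the usual extrapolation in the bandwidth (Schucany and Sommers, 1977). As in the rule of Robbins, the current observation $X_i$ stays in the sample.

The signal enters our bounds only through
$$
\Phi(b)=\int\theta^2\min(1,b\theta)^{2k}\,dG .
$$
In Lemmas 1 and 2 and Theorem 1, the constant $C$ depends only on $\alpha$ and $k$. Later, $c$ and $C$ may also depend on $p$.

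We begin with the systematic error. Let $\tau_b$ be obtained from $\hat\tau_b$ by replacing $\hat f_b$ and $\hat f_b'$ with their expectations.

**Lemma 1** (expectation). *Let $\lambda_b(\theta)=b^{-1}\ln(1+b\theta)$, and let $\pi_{b,x}$ be the probability measure proportional to $\theta^\alpha(1+b\theta)^{-x/b-\alpha}dG$. Then*
$$
\tau_b(x)=\int\lambda_b\,d\pi_{b,x},\qquad \Big\|\sum_{j=1}^kc_j\tau_{jb}-\tau\Big\|^2\le C\,\Phi(b).
$$

So smoothing turns the posterior mean of $\theta$ into a posterior mean of $\lambda_b(\theta)$. The identity is exact on the whole semi-axis, because the kernel is conjugate to the noise.

Next we bound the random error. The second inequality below is needed because a deterministic signal gives observations with different laws.

**Lemma 2** (variance). *For every deterministic signal and all $n\ge1$, $b>0$, both*
$$
\frac1n\sum_{i=1}^n\mathsf E\big(\hat\tau_b(X_i)-\tau_b(X_i)\big)^2
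\qquad\text{and}\qquad
\Big|\frac1n\sum_{i=1}^n\mathsf E\,\hat\tau_b(X_i)\big(\tau(X_i)-\theta_i\big)\Big|
$$
*are at most $C\big(\Phi(b)+n^{-1}b^{-2}\big)$.*

The term $n^{-1}b^{-2}$ does not involve the density. The variance formula of Dobrovidov and Markovich suggests why. The variance of $\hat f'_b(x)$ is of order $n^{-1}(bx)^{-3/2}f(x)$. Dividing by $f^2$ and integrating against $f$ cancels the density, and $\int_b^\infty(bx)^{-3/2}dx=2b^{-2}$. For a kernel of constant width, the corresponding integral diverges. The proof makes this computation rigorous, including at points where the data are sparse.

**Theorem 1** (regret). *For every signal with $\int\theta^2dG<\infty$, whatever its dependence, and all $n\ge1$, $b>0$, the filter (3) satisfies*
$$
R_n\le C\left(\Phi(b)+\frac1{nb^2}\right). \tag{4}
$$

For fixed $G$, the right-hand side tends to zero whenever $b\to0$ and $nb^2\to\infty$.

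Write $M_p(G)=(\int\theta^pdG)^{1/p}$. If $2<p\le2k+2$ and $M_p(G)\le M$, then $\Phi(b)\le M^pb^{p-2}$. Balancing the two terms of (4) gives
$$
b=M^{-1}n^{-1/p},\qquad R_n\le CM^2n^{2/p-1}. \tag{5}
$$
For a deterministic signal, this says that the total regret $nR_n$ is at most $C(\sum_i\theta_i^p)^{2/p}$ at the best bandwidth, with no further dependence on $n$. No estimate improves on (5), even for independent signals.

**Theorem 2** (minimax regret). *Let the signal be i.i.d., $p>2$, $M>0$ and $n\ge2$. Then*
$$
cM^2n^{2/p-1}\le\inf_{\hat\theta}\ \sup_{M_p(G)\le M}R_n\le CM^2n^{2/p-1},
$$
*where the infimum is over all estimates. The upper bound is attained by (3) with any fixed $k\ge p/2-1$ and the bandwidth (5).*

The bandwidth (5) depends on $M$. To remove this dependence, split the sample into two halves and apply (3) within each half, using the bandwidth
$$
\hat b=\Big(\sum_{j\text{ in the other half}}X_j^{-(2k+2)}\Big)^{-1/(2k+2)}. \tag{6}
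$$
We measure an automatic rule by its worst regret relative to the size of the signal:
$$
\rho_n(p)=\inf_{\hat\theta}\ \sup_{G:\ M_p(G)<\infty}\frac{R_n}{M_p(G)^2}.
$$

**Theorem 3** (automatic bandwidth). *Let the signal be i.i.d., $p>2$, and $n$ large enough. Then*
$$
\rho_n(p)\asymp
\begin{cases}
n^{2/p-1}, & p\le\alpha,\\[2pt]
(\ln n/n)^{1-2/p}, & p>\alpha .
\end{cases}
$$
*The first order is attained by (3) with the bandwidth (6), if $2k+2>p$. The second is attained by a clipped median of filters (3) with $2k+2\ge p$, described in the Appendix. For a given $k$, neither rule uses $p$ or $M$.*

The threshold has a simple meaning. A very small observation comes either from a large signal or from a small value of the noise. When $p\le\alpha$, the bandwidth can be read from the smallest observations regardless of their cause. When $p>\alpha$, the two causes must be told apart, and this takes about $\ln n$ such observations.

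## 3. Examples

The examples below are analytic; no simulation is reported.

Let $Y_i=\sigma_i\chi_{d,i}$, where the $\chi_{d,i}$ are independent chi variables with $d$ degrees of freedom. The cases $d=1,2,3$ are half-normal, Rayleigh and Maxwell noise. Then $X_i=Y_i^2/2$ follows our model with $\alpha=d/2$ and $\theta_i=\sigma_i^{-2}$. Table 1 lists the conclusions of Theorems 2 and 3. The bandwidth order $n^{-2/7}$, familiar from the estimation of $f'$, is the one prescribed for $p=7/2$.

*Table 1. Estimation of i.i.d. precisions with $p$ moments.*

| $p$ | $3$ | $7/2$ | $4$ | $6$ |
|---|---|---|---|---|
| $k$ in Theorem 2 | $1$ | $1$ | $1$ | $2$ |
| $Mb$ | $n^{-1/3}$ | $n^{-2/7}$ | $n^{-1/4}$ | $n^{-1/6}$ |
| Order of minimax regret$/M^2$ | $n^{-1/3}$ | $n^{-3/7}$ | $n^{-1/2}$ | $n^{-2/3}$ |
| Unknown $M$ costs only a constant iff | $d\ge6$ | $d\ge7$ | $d\ge8$ | $d\ge12$ |

For a constant signal $\theta$, Lemma 1 gives $\tau_b\equiv\lambda_b(\theta)$. As $b\to0$,
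$$
\sum_jc_j\tau_{jb}-\theta\sim-\frac{k!}{k+1}\,b^k\theta^{k+1}.
$$
So the order of the bound in Lemma 1 is exact.

It is essential to keep the current observation in the sample. Suppose it is left out, with $n=2$ and $k=1$. The estimate of $\theta_1$ becomes $b^{-1}\big(\Psi(X_1/b+\alpha)-\ln(X_2/b)\big)$. Its risk tends to infinity as $\theta_2\to0$, while the right-hand side of (4) stays bounded.

## 4. Conclusions

In multiplicative gamma noise of known shape, the ratio $\hat f'/\hat f$ can be put into the filtering equation without truncation. Its regret against the best memoryless filter obeys the single bound (4) for all signals with a finite second moment. For i.i.d. signals, this bound gives the minimax order on every moment class with $p>2$. An unknown size of the signal costs only a constant factor exactly when $p\le\alpha$.

We have not determined the best constants. A comparison with filters that exploit the dependence of the signal would require multivariate kernels and is outside the present results.

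## Appendix: Proofs of the statements

Throughout, $\eta$ is a $\mathrm{Gamma}(\alpha,1)$ variable. The substitution $X\mapsto X/b$, $\theta\mapsto b\theta$ reduces both lemmas to $b=1$.

Let $G^-$ and $G^+$ be the restrictions of $G$ to $(0,1]$ and $(1,\infty)$. A superscript $\pm$ marks an object built from $G^\pm$ in place of $G$. Thus $f=f^-+f^+$ and
$$
\Phi(1)=\int\theta^{2k+2}dG^-+\int\theta^2dG^+ .
$$
Objects built from a zero measure are taken to be zero.

### Proof of Lemma 1

Direct integration gives
$$
\mathsf E\hat f_b(x)=\frac{b^{\alpha-1}\Gamma(x/b+\alpha)}{\Gamma(\alpha)\Gamma(x/b+1)}\int\theta^\alpha(1+b\theta)^{-x/b-\alpha}dG .
$$
Its logarithmic derivative yields the formula for $\tau_b$.

**1) Two inequalities.** Let $b=1$ and $0\le\beta\le k$. We have $\lambda_\beta=\int_0^\theta(1+\beta u)^{-1}du$, which also defines $\lambda_0=\theta$. Hence $\theta/(1+\beta\theta)\le\lambda_\beta\le\theta$. Put
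$$
g_\beta(x,\theta)=\frac{x^{\alpha-1}}{\Gamma(\alpha)}\Big(\frac{\theta}{1+\beta\theta}\Big)^{\alpha}e^{-x\lambda_\beta}.
$$
Then $\pi_{\beta,x}\propto g_\beta\,dG$. At $\beta=0$ this is the posterior law, and $\tau_0=\tau$.

We have $g_\beta\le\gamma_{\lambda_\beta}$ for all $\theta$, and $\gamma_\theta\le(1+k)^\alpha g_\beta$ for $\theta\le1$. So $f^-\le C\int g_\beta\,dG$, and for any function $h(x,\theta)\ge0$,
$$
\int\Big(\int h\,d\pi_{\beta,x}\Big)f^-dx\le C\int\mathsf E\,h(\eta/\lambda_\beta,\theta)\,dG. \tag{7}
$$
The same holds with $\pi^-$ and $G^-$ in place of $\pi$ and $G$.

The second inequality is
$$
\int\Big(\int\lambda_\beta^2\,d\pi_{\beta,x}\Big)f^+dx\le C\int\theta^2dG^+,\qquad\beta=0,1,\dots,k. \tag{8}
$$
To prove it, assume $G^+\neq0$. Since $\lambda_\beta$ increases in $\theta$, the inner integral can only grow when $\pi$ is replaced by $\pi^+$. For $\beta=0$ this replacement gives (8) with $C=1$.

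For $\beta\ge1$, the inner integral grows again when we remove the decreasing factor $e^{-x\lambda_\beta}$ from $\pi^+_{\beta,x}$ and renormalize. The remaining weight $(\theta/(1+\beta\theta))^\alpha$ varies by a factor of at most $2^\alpha$ on $\theta>1$. Thus the inner integral is at most $2^\alpha\int\theta^2dG^+/G(1,\infty)$. Since $\int f^+dx=G(1,\infty)$, (8) follows.

**2) Large values of the signal.** The function $\tau_\beta$ is a convex combination of $\tau_\beta^-$ and $\tau_\beta^+$. By monotonicity of $\lambda_\beta$,
$$
0\le\tau_\beta-\tau_\beta^-\le\int_{\theta>1}\lambda_\beta\,d\pi_{\beta,x}.
$$
Jensen's inequality, (7) and (8) give
$$
\|\tau_\beta-\tau_\beta^-\|^2\le C\int\theta^2dG^+,\qquad\beta=0,\dots,k.
$$

**3) Small values of the signal.** It remains to bound $D=\sum_jc_j\tau_j^--\tau_0^-$. Since $0\le\tau_\beta^-\le1$, we have $\int D^2f^+dx\le C\,G(1,\infty)$. Up to sign, $D$ is a $k$-th difference in $\beta$, so
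$$
D^2\le C\int_0^k(\partial_\beta^k\tau_\beta^-)^2d\beta .
$$
Put $Y=\theta(1+x\theta)$. For $\theta\le1$,
$$
|\partial_\beta^j\lambda_\beta|\le CY^{j+1}\quad(0\le j\le k),\qquad|\partial_\beta^j\ln g_\beta|\le CY^j\quad(1\le j\le k).
$$
The $\beta$-derivative of $\int h\,d\pi^-_{\beta,x}$ equals the mean of $\partial_\beta h$ plus the covariance of $h$ and $\partial_\beta\ln g_\beta$. Applying this $k$ times, we bound $|\partial_\beta^k\tau_\beta^-|$ by a finite sum of products $C\prod_l\int Y^{j_l}d\pi^-_{\beta,x}$ with $\sum_lj_l=k+1$. By Hölder's inequality,
$$
(\partial_\beta^k\tau_\beta^-)^2\le C\int Y^{2k+2}d\pi^-_{\beta,x}.
$$
Now apply (7), and use $\theta\le(1+k)\lambda_\beta$ for $\theta\le1$. This gives
$$
\int D^2f^-dx\le C\,\mathsf E\big(1+(1+k)\eta\big)^{2k+2}\int\theta^{2k+2}dG^- .
$$
Together with step 2, this proves the lemma. $\Box$

### Proof of Lemma 2

**1) A ratio inequality.** Let $(w_j,Z_j)$ be finitely many independent pairs with $0\le w_j\le1$ and $\mathsf EZ_j=0$. Put $\mu_j=\mathsf Ew_j$, $S=\sum w_j$ and $\nu=\sum\mu_j$. We claim that
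$$
\mathsf E\frac1{(1+S)^2}\le\frac C{(1+\nu)^2},\qquad
\mathsf E\Big(\frac{\sum Z_j}{1+S}\Big)^2\le\frac{C\sum\mathsf EZ_j^2}{(1+\nu)^2}. \tag{9}
$$
For $u>0$, convexity gives $\mathsf Ee^{-uw_j}\le\exp(-\mu_j(1-e^{-u}))$. The product of these expectations over all indices except at most two is therefore at most $e^2e^{-\nu(1-e^{-u})}$. Also,
$$
|\mathsf EZ_je^{-uw_j}|=|\mathsf EZ_j(e^{-uw_j}-1)|\le u\,(\mu_j\mathsf EZ_j^2)^{1/2}.
$$
Expanding the square, and using the Cauchy–Schwarz inequality on the off-diagonal terms, we get
$$
\mathsf E\Big(\sum Z_j\Big)^2e^{-uS}\le e^2(1+\nu u^2)\,e^{-\nu(1-e^{-u})}\sum\mathsf EZ_j^2 .
$$
Now use $(1+S)^{-2}=\int_0^\infty ue^{-u}e^{-uS}du$ and
$$
\int_0^\infty u^me^{-u-\nu(1-e^{-u})}du\le C(1+\nu)^{-m-1},\qquad m=1,3.
$$
Both parts of (9) follow.

**2) Moments of the weights.** Let $b=1$, fix $x>0$, and put
$$
w(t)=(t/x)^xe^{x-t},\qquad\varphi(t)=\Psi(x+\alpha)-\ln t .
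$$
The function $w$ is proportional to $K_{x,1}$, and $0<w\le w(x)=1$. Write $w_j=w(X_j)$, $\varphi_j=\varphi(X_j)$ and $l_j=\ln(1+\theta_j)$. Define $\mu_j$, $S$ and $\nu=\nu(x)$ as in step 1.

The density proportional to $w\gamma_{\theta_j}$ is a gamma density with shape $x+\alpha$ and rate $1+\theta_j$. The logarithm of such a variable has mean $\Psi(x+\alpha)-l_j$ and variance $\Psi'(x+\alpha)$. Hence
$$
\mathsf Ew_j(\varphi_j-l_j)=0,\qquad\mathsf Ew_j(\varphi_j-l_j)^2=\mu_j\Psi'(x+\alpha). \tag{10}
$$
Moreover,
$$
\mu_j=\frac{g_1(x,\theta_j)}{\kappa(x)},\qquad\kappa(x)=\frac{x^{x+\alpha-1}e^{-x}}{\Gamma(x+\alpha)} .
$$
So $\pi_{1,x}=\sum_j(\mu_j/\nu)\delta_{\theta_j}$ and $f^-\le C\kappa\nu/n$.

**3) The basic integral.** Put $a(x)=\varphi(x)^2+\Psi'(x+\alpha)$ and
$$
A(x)=a(x)+\sum_{\beta=0,1}\int\lambda_\beta^2\,d\pi_{\beta,x}.
$$
We show that
$$
\int_0^\infty\frac{A(x)}{1+\nu(x)}f(x)\,dx\le C\Big(\Phi(1)+\frac1n\Big). \tag{11}
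$$
The standard asymptotics of $\Gamma$, $\Psi$ and $\Psi'$ give
$$
\begin{aligned}
&a(x)\le C(1+\ln^2x),&&\kappa(x)\le Cx^{\alpha-1},&&x\le1,\\
&a(x)\le C/x,&&\kappa(x)\le Cx^{-1/2},&&x\ge1 .
\end{aligned}
$$
In the integral against $f^+$, drop the denominator. For $\theta>1$ we have $\mathsf E\,a(\eta/\theta)\le C\theta^2$. Together with (8), this bounds the integral by $C\int\theta^2dG^+$.

In the integral against $f^-$, use
$$
\lambda^2\le(1+x)^{-1}+\lambda^2\,\mathbf 1\{\lambda^2(1+x)>1\},\qquad\lambda=\lambda_0,\lambda_1 .
$$
Since $f^-/(1+\nu)\le C\kappa/n$, the terms $a$ and $(1+x)^{-1}$ contribute at most
$$
\frac Cn\int_0^\infty\big(a(x)+(1+x)^{-1}\big)\kappa(x)\,dx\le\frac Cn .
$$
By (7), each indicator term contributes at most $C\int\lambda^2\,\mathsf P(\lambda^2+\lambda\eta>1)\,dG$. By Markov's inequality, this probability is at most $C\min(1,\lambda)^{2k}$. As $\lambda\le\theta$, (11) follows.

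**4) The first bound.** Put $S_i=S-w_i$ and
$$
T_i(x)=\frac{\varphi(x)+\sum_{j\ne i}w_j\varphi_j}{1+S_i}.
$$
Then $\hat\tau_1(X_i)=T_i(X_i)$, and the random function $T_i$ is independent of $X_i$. Note that $1+\mathsf ES_i\ge(1+\nu)/2$ and $\tau_1^2\le A$.

Let $Z_j=w_j(\varphi_j-\tau_1)-\mu_j(l_j-\tau_1)$. By (10), $\mathsf EZ_j=0$ and $\sum_j\mathsf EZ_j^2\le\nu A$. Since $\sum_j\mu_j(l_j-\tau_1)=0$,
$$
T_i-\tau_1=\frac{\varphi(x)-\tau_1-\mu_i(l_i-\tau_1)+\sum_{j\ne i}Z_j}{1+S_i}.
$$
Therefore (9) gives
$$
\mathsf E\big(T_i(x)-\tau_1(x)\big)^2\le C\,\frac{A(x)+\theta_i^2}{1+\nu(x)}. \tag{12}
$$
Multiply by $\gamma_{\theta_i}(x)/n$, sum over $i$ and integrate. Since
$$
\frac1n\sum_i(A+\theta_i^2)\gamma_{\theta_i}\le2Af, \tag{13}
$$
the first bound follows from (11).

**5) The second bound.** The expression inside the absolute value equals
$$
\frac1n\sum_i\int\mathsf ET_i(x)\,(\tau(x)-\theta_i)\,\gamma_{\theta_i}(x)\,dx .
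$$
Let $T(x)=(\varphi(x)+\sum_jw_j\varphi_j)/(1+S)$, which does not depend on $i$. By (1), $\sum_i(\tau-\theta_i)\gamma_{\theta_i}=0$. So we may replace $\mathsf ET_i$ by $\mathsf E(T_i-T)$. Now
$$
T-T_i=\frac{w_i(\varphi_i-T_i)}{1+S}.
$$
By (10) and (12), the numerator has second moment at most $C(A+\theta_i^2)$. The Cauchy–Schwarz inequality and (9) then give
$$
\mathsf E|T-T_i|\le C\,\frac{(A+\theta_i^2)^{1/2}}{1+\nu}.
$$
Finally, $|\tau-\theta_i|\le2(A+\theta_i^2)^{1/2}$. Applying (13) and (11) completes the proof. $\Box$

### Proof of Theorem 1

First let the signal be deterministic. Since $\sum_i\mathsf E\,\tau(X_i)(\tau(X_i)-\theta_i)=0$,
$$
R_n=\frac1n\sum_i\mathsf E\big(\hat\theta_i-\tau(X_i)\big)^2+\frac2n\sum_i\mathsf E\,\hat\theta_i\big(\tau(X_i)-\theta_i\big).
$$
Apply Lemma 1, and Lemma 2 at the bandwidths $b,\dots,kb$. As $\Phi(jb)\le j^{2k}\Phi(b)$, we obtain (4).

For a random signal, condition on its values and let $G_n$ be their empirical law. Then $\mathsf EG_n=G$, and $\Phi$ is linear in the law. Also $\mathsf E\,r(G_n)\le r(G)$, because $r$ is an infimum of linear functionals. Taking expectations proves (4). $\Box$

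### Proof of Theorem 2

The upper bound is (5). For the lower bound we use priors with one rare large atom; similar priors appear in the Gaussian model in Chen and Wu (2026).

By scaling, take $M=1$. Let $\Theta=n^{1/p}/4$, $0<\vartheta\le1/2$, and
$$
G_j=(1-1/n)\,\delta_\vartheta+(1/n)\,\delta_{j\Theta},\qquad j=1,2.
$$
Both priors satisfy $M_p\le1$. As $\vartheta\to0$, the Bayes rule $\tau_{G_j}$ tends to $j\Theta$ uniformly on $I=(0,1/\Theta]$. Choose $\vartheta$ so that the two rules differ by at least $\Theta/2$ on $I$.

The minimum of the two marginal densities is at least $(1-1/n)\gamma_\vartheta$ everywhere, and at least $\gamma_\Theta/(en)$ on $I$. Use the second bound for $X_i$ and the first for the other observations. By (2), the sum of the two regrets of any estimate is at least
$$
\frac{\Theta^2}{8}\Big(1-\frac1n\Big)^{n-1}\frac{\mathsf P(\eta\le1)}{en}\ge c\,n^{2/p-1}.\qquad\Box
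$$

### Proof of Theorem 3

Write $M=M_p(G)$ and $q=2k+2\ge p$. Let $X_0=\eta_0/\theta_0$ be an additional independent observation. We need two facts.

First, $\mathsf P(\eta\le u)\le C\min(1,u^\alpha)$ implies
$$
\mathsf P(X_0\le x)\le C(Mx)^{\min(p,\alpha)}. \tag{14}
$$
Second, for any random bandwidth $B$ independent of $(\theta_0,\eta_0)$,
$$
\mathsf E\,\Phi(B)\le M^2\big(\mathsf E\min(1,B\theta_0)^q\big)^{1-2/p}\le CM^2\big(\mathsf E\min(1,B/X_0)^q\big)^{1-2/p}. \tag{15}
$$
The first step is Hölder's inequality, with $2kp/(p-2)\ge q$. For the second, restrict the last expectation to the independent event $\{\eta_0\le1\}$, on which $B/X_0\ge B\theta_0$.

**1) The case $p\le\alpha$.** The lower bound follows from Theorem 2. For the upper bound, let $q>p$, and let $\hat b$ in (6) be built from $X_1,\dots,X_m$, where $m\asymp n$. By Theorem 1, applied conditionally on $\hat b$, the regret on the other half is at most $C\,\mathsf E(\Phi(\hat b)+n^{-1}\hat b^{-2})$.

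By (14) and $q>p$,
$$
\mathsf P(\hat b^{-1}>t)\le m\,\mathsf P(X_0^{-1}>t)+mt^{-q}\,\mathsf E\big[X_0^{-q};\,X_0^{-1}\le t\big]\le Cn(M/t)^p .
$$
As $p>2$, this gives $\mathsf E\,\hat b^{-2}\le CM^2n^{2/p}$. Next,
$$
\min(1,\hat b/X_0)^q\le\frac{2X_0^{-q}}{\sum_{j=0}^mX_j^{-q}},
$$
and the right-hand side has mean $2/(m+1)$ by symmetry. So (15) gives $\mathsf E\,\Phi(\hat b)\le CM^2n^{2/p-1}$, as required.

**2) The lower bound for $p>\alpha$.** We use a change of measure in the manner of Brown and Low (1996). Suppose that an estimate satisfies $nR_n\le\Lambda M_p(G)^2n^{2/p}$ for all $G$. We must show that $\Lambda\ge c(\ln n)^{1-2/p}$, so we may assume $\Lambda\le\ln n$.

Put $\delta=1/\alpha-1/p>0$, $N=\delta\ln n$, $\varepsilon=N/n$ and $\Theta=\varepsilon^{-1/\alpha}$. Consider
$$
G_0=\delta_1,\qquad G_1=(1-\varepsilon)\,\delta_1+\varepsilon\,\delta_\Theta,
$$
and let $\mathsf P_0,\mathsf P_1$ be the laws of the sample. The likelihood ratio of one observation is $1-\varepsilon+e^{-(\Theta-1)x}$. Its variance under $G_0$ is at most $(2\Theta-1)^{-\alpha}\le\varepsilon$. Hence
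$$
\mathsf E_0(d\mathsf P_1/d\mathsf P_0)^2\le e^N=n^\delta .
$$
Let $\mathcal E=\{\max_i\hat\theta_i\ge\Theta/8\}$. Under $G_0$ the Bayes rule equals $1$, so (2) gives
$$
\mathsf P_0(\mathcal E)\le C\Lambda n^{2/p}\Theta^{-2}\le C(\ln n)^{1+2/\alpha}n^{-2\delta}.
$$
By the Cauchy–Schwarz inequality, $\mathsf P_1(\mathcal E)\to0$.

Under $G_1$ and for $x\le1/\Theta$, the posterior probability of $\Theta$ is at least $1/(e+1)$. So $\tau_{G_1}(x)\ge\Theta/4$ there. The number of observations in $(0,1/\Theta]$ is binomial with mean at least $N\,\mathsf P(\eta\le1)$. It therefore exceeds $cN$ with probability tending to one. Outside $\mathcal E$, each of these observations contributes at least $\Theta^2/64$ to the sum in (2). Thus $nR_n\ge cN\Theta^2$ under $G_1$.

On the other hand, $M_p(G_1)^p\le2\varepsilon\Theta^p$, so our assumption gives $nR_n\le C\Lambda N^{2/p}\Theta^2$. Hence $\Lambda\ge cN^{1-2/p}$.

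**3) The upper bound for $p>\alpha$.** We combine medians over blocks (Nemirovski and Yudin, 1983) with the selection rule of Lepski (1990). To estimate $\theta_i$, take three disjoint parts of size $m=\lfloor(n-1)/3\rfloor$ from the other observations. We build from them a function $t$ and set $\hat\theta_i=t(X_i)$. By (2), it suffices to bound $\mathsf E\|t-\tau\|^2$.

*The grid.* Fix an integer $s>2/\alpha$, and let $X_{(s)}$ be the $s$-th smallest observation of the first part. Put
$$
b_j=2^jX_{(s)}/n,\qquad v_j=\frac{\ln n}{nb_j^2},\qquad0\le j\le n .
$$
By (14), $\mathsf P(X_{(s)}\le x)\le(Cn(Mx)^\alpha)^s$. Also $\mathsf E\min(1,b_0/X_0)^q\le s/(m+1)+n^{-q}$. With (15), these give
$$
\mathsf E\,b_0^{-2}\le CM^2n^{2+2/\alpha},\qquad\mathsf E\,\Phi(b_0)\le CM^2n^{2/p-1}. \tag{16}
$$
We now condition on the first part.

*The candidates.* Form from the second part an odd number $L\sim C_0\ln n$ of disjoint blocks of size $\lfloor m/L\rfloor$. For each block and each $j$, consider the function whose value at $x$ is the output (3) at $x$, computed with bandwidth $b_j$ from the block together with the point $x$. By Theorem 1, (2) and symmetry, its mean squared $\|\cdot\|$-distance from $\tau$ is at most $C(\Phi(b_j)+v_j)$. Let $t_j$ be the pointwise median of these $L$ functions, clipped to $[0,1/b_j]$.

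Call a block good for $j$ if its squared distance is at most eight times this bound. By the inequalities of Markov and Hoeffding, at least $3L/4$ blocks are good, except with probability $e^{-L/32}$. In that case, at each $x$, at least $L/4$ good blocks are as far from $\tau(x)$ as the median is. So the squared distance of the median from $\tau$ is at most $4/L$ times the sum of the squared distances of the good blocks.

Clipping adds at most $\|(\tau-1/b_j)_+\|$ to the distance. By Jensen's inequality, this is at most $\Phi(b_j)^{1/2}$. Thus, if $C_0$ is large, then outside an event of probability $n^{-3-2/\alpha}$,
$$
\|t_j-\tau\|^2\le C\big(\Phi(b_j)+v_j\big)\quad\text{for all }j. \tag{17}
$$

*The selection.* Let $\|\cdot\|_*$ be the empirical $L^2$ norm on the third part. For the mean $\bar U$ of $m$ i.i.d. variables in $[0,1]$, Chernoff's bound gives
$$
\mathsf P(\bar U>2\mathsf EU+u)\le e^{-mu},\qquad\mathsf P(\bar U<\mathsf EU/2-u)\le e^{-mu}.
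$$
Condition also on the second part, and apply this to $b_j^2(t_j-t_l)^2$ for $j<l$. Outside another event of probability $n^{-3-2/\alpha}$, for all $j<l$, each of $\|t_j-t_l\|^2$ and $\|t_j-t_l\|_*^2$ is at most twice the other plus $Cv_j$.

Let $\hat l$ be the largest $l$ such that
$$
\|t_j-t_l\|_*^2\le C_1v_j\quad\text{for all }j<l,
$$
where $C_1$ is a large constant depending only on $\alpha$ and $k$. The index $l=0$ always qualifies. Set $t=t_{\hat l}$.

*The risk.* Put $b^*=M^{-1}(\ln n/n)^{1/p}$. If $b_j\le b^*$, then $\Phi(b_j)\le M^pb_j^{p-2}\le v_j$. Let $j^*$ be the largest index with $b_j\le b^*$, or zero if there is none.

Outside the two exceptional events, (17) shows that $j^*$ qualifies. Hence $\hat l\ge j^*$ and $\|t-t_{j^*}\|^2\le Cv_{j^*}$. Therefore
$$
\|t-\tau\|^2\le C\big(\Phi(b_{j^*})+v_{j^*}\big)\le C\Big(M^2\Big(\frac{\ln n}n\Big)^{1-2/p}+\Phi(b_0)+v_n\Big).
$$
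The last two terms cover the cases where $b^*$ lies below or above the grid. On the exceptional events we use $\|t-\tau\|^2\le b_0^{-2}+M^2$.

Now average over the first part. Since $v_n\le4^{-n}b_0^{-2}$, (16) gives
$$
\mathsf E\|t-\tau\|^2\le CM^2(\ln n/n)^{1-2/p}.\qquad\Box
$$
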